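# What must a bandit algorithm know? Exact error exponents for best arm identification under arbitrary prior information

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed budget best arm identification, an algorithm that is given moment bounds can make its probability of error decay exponentially, even with heavy-tailed arms. A distribution oblivious algorithm cannot. We study the general question behind these two facts. The prior information is described by the set of instances the algorithm must be prepared for, and the objective may be any combination of the mean and the Conditional Value at Risk (CVaR).

Under mild compactness and density conditions, and for any number of arms, we characterize exactly the instance-dependent error exponents that a single algorithm can achieve. We deduce that exponential decay on every instance is possible if and only if some finite upper bound on the hardness of the instance can be estimated consistently, however slowly. Positivity of the classical change of measure bound is not enough: we construct a model where that bound is positive everywhere, yet no algorithm decays exponentially everywhere. We also identify the moment information that suffices for exponential decay, and two settings in which obliviousness costs nothing in the exponent.

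## 1 Introduction

In the fixed budget version of the multi-armed bandit (MAB) problem, a learner draws $T$ samples adaptively from $K$ unknown distributions, called arms, and then names the arm it believes to be best. Performance is measured by the rate at which the probability of a wrong answer decays with $T$.

This rate depends on what the learner is told. Known bounds on the support or on a moment lead to exponential decay. Kagrecha et al. (2019) introduced *distribution oblivious* algorithms for the mean–CVaR objective, which receive no such bounds, and obtained errors of order $\exp(-\gamma T^{1-q})$. They asked for fundamental lower bounds, observing that the existing ones ignore the information available to the algorithm. Kagrecha et al. (2022) then ruled out exponential decay in the fully oblivious case. Much lies between these extremes: one may know a shape constraint, a catalogue of parametric families, or a few tail bounds.

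In this paper, we treat all such forms of information together. The main contribution is an exact description of the achievable error exponents (Theorem 2). There are only two obstructions. The first is a finite tree of changes of measure, adapted to the order in which the arms are pulled. The second is topological: the exponent cannot depend too irregularly on the instance.

This description yields a simple criterion for exponential decay (Theorem 3). The algorithm does not need to know how hard the instance is. It needs to know just enough to *learn an upper bound* on the hardness. This requirement can fail even when every instance has finite hardness (Theorem 4).

The rest of this section reviews earlier work and fixes notation. Section 2 gives the lower bound, and Section 3 gives the matching algorithms and their consequences. Section 4 presents the counterexample, and Section 5 concludes. Proofs are in the appendices.

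**Related Literature**

Fixed budget identification was developed by Audibert et al. (2010). Yu et al. (2018) and Prashanth et al. (2020) treat heavy tails with known moment bounds. The standard instance-dependent lower bound is due to Kaufmann et al. (2016), and Barrier et al. (2023) give nonparametric upper and lower bounds that do not match. In general no algorithm is best on all instances (Degenne, 2023; Goldberger, 2026), so the object to determine is the whole set of achievable exponent functions.

Two bandit papers are closest to ours. Komiyama et al. (2022) characterize a normalized worst-case exponent in parametric models through a multi-batch game. Our use of a batched game, and of stored samples to lose only $K-1$ batches, comes from their work. The new elements here are a compactness argument that removes continuity assumptions on the divergence, and the topological obstruction. Li and Wan (2026) show that positivity of a change of measure bound at a *given* instance allows some consistent procedure to decay exponentially there. We ask for one algorithm that does so everywhere, which turns out to be a strictly stronger demand.

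In statistics, Le Cam and Schwartz (1960) and Dembo and Peres (1994) characterize consistency topologically. We borrow from the latter the density condition and the decomposition into closed sets. Testing by divergence balls around empirical distributions goes back to Hoeffding (1965); see also Zeitouni and Gutman (1991) and Feder and Merhav (2002). Models in which optimal constants cannot be attained simultaneously were recently found for fixed confidence (Degenne and Serré, 2026) and, by a Baire argument, for regret (arXiv:2612.15875). In our counterexample, it is exponential decay itself that fails.

**Preliminaries**

Fix $\alpha\in(0,1)$, $\beta=1-\alpha$, and weights $\xi_1,\xi_2\ge0$ with sum one. For a loss $X\sim P$ with finite mean, let
$$c_\alpha(P)=\min_v\{v+\beta^{-1}\mathbb E[X-v]^+\},\qquad \mathrm{obj}(P)=\xi_1\mathbb E X+\xi_2c_\alpha(P).$$
An *instance* is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of such laws, $K\ge2$, with a unique minimizer $i^*(\nu)$ of the objective. The set of all instances is the *oblivious model* $\mathcal O$. Prior information is a subset $\mathcal M\subseteq\mathcal O$, called a *model*. We write $\mathcal M_i=\{\nu\in\mathcal M:i^*(\nu)=i\}$.

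An algorithm $\pi$ specifies, for each $T$, a possibly randomized rule that makes at most $T$ pulls and outputs an arm. Its probability of error is $p_e(\nu,T)$, and its *exponent* is
$$E_\pi(\nu)=\liminf_{T\to\infty}-\tfrac1T\log p_e(\nu,T).$$
It is *consistent* if $p_e(\nu,T)\to0$ for every $\nu\in\mathcal M$. A function $E:\mathcal M\to[0,\infty]$ is *achievable* if some consistent algorithm has $E_\pi\ge E$ on $\mathcal M$.

Topological terms refer to weak convergence of each arm. This is metrized by $d$, the largest Lévy distance between corresponding arms. Define
$$D(\lambda,\nu)=\max_k\mathrm{KL}(\lambda_k,\nu_k),\qquad c^*(\nu)=\inf\{D(\lambda,\nu):\lambda\in\mathcal M,\ i^*(\lambda)\ne i^*(\nu)\}.$$
We call $1/c^*(\nu)$ the *hardness* of $\nu$ in $\mathcal M$. Pinsker's inequality gives $D\ge2d^2$. We also use that KL is jointly lower semicontinuous under weak convergence (Dupuis and Ellis, 1997, Lemma 1.4.3).

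A set is *σ-compact* if it is a countable union of compact sets. We use two conditions on the model.

**M1.** Each $\mathcal M_i$ is σ-compact.

**M2.** There is a locally finite measure $\mu$ on $\mathbb R$ such that every arm law in $\mathcal M$ has a density in $L^s(\mu)$ for some $s>1$, which may depend on the law.

Condition M1 holds for $\mathcal O$, and hence for its intersection with any countable union of closed sets (Appendix B.1). This covers known or unknown moment bounds, light tails, symmetry, unimodality, and countable unions of the usual parametric families. Condition M2 allows continuous and integer-valued arms. It is never needed to construct an algorithm from a given exponent function.

Finally, $G:\mathcal M\to[0,\infty]$ is *tame* if $\{G>a\}$ is σ-compact for every $a\ge0$. Under M1, semicontinuous functions and pointwise limits of continuous functions are tame.

## 2 Lower Bounds from Trees

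The usual lower bound makes the arms imitate one alternative instance throughout the experiment. We let the imitated law change in response to the learner's choices.

A *tree* of depth $N\ge K$ assigns a law $Q_v$ on $\mathbb R$ to each word $v=k_1\cdots k_t$ in the alphabet $\{1,\dots,K\}$, for $1\le t\le N$. These laws need not occur in the model. Words of length $N$ are *leaves*. The *cost* of an instance $\nu$ at the leaf $u=k_1\cdots k_N$ is
$$C_u(\nu)=\frac1{N-K+1}\sum_{t=1}^N\mathrm{KL}(Q_{k_1\cdots k_t},\nu_{k_t}).$$
Given $G:\mathcal M\to[0,\infty]$, call $\nu\in\mathcal M$ a *witness* at $u$ if $C_u(\nu)<G(\nu)$ or $C_u(\nu)=0$. The tree *refutes* $G$ if every leaf has two witnesses with different optimal arms.

**Theorem 1.** *Fix a tree, and attach to each leaf two instances with different optimal arms. For every algorithm $\pi$, there are a leaf $u$ and an instance $\nu$ attached to it such that $E_\pi(\nu)\le C_u(\nu)$ and, if $C_u(\nu)=0$, then $p_e(\nu,T)\not\to0$. In particular, no tree refutes an achievable function.*

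The proof is in Appendix A, and needs neither M1 nor M2.

As an example, let $\lambda,\nu\in\mathcal M$ have different optimal arms. Take $Q_{k_1\cdots k_t}=\lambda_{k_t}$ and attach $\lambda,\nu$ to every leaf. Letting $N\to\infty$ shows that every consistent algorithm satisfies
$$E_\pi(\nu)\le c^*(\nu).\tag{1}$$
For $K=2$, this is the bound of Kaufmann et al. (2016, Theorem 12). General trees also capture the conflicts between guarantees at different instances.

## 3 Optimal algorithms for arbitrary prior information

We now show that an algorithm can be built whenever no refuting tree exists.

### 3.1 Algorithms

Fix $G$. A *target* is a pair $(F,a)$, where $F$ is a compact subset of one $\mathcal M_i$, $a\in[0,\infty)$, and either $a=0$ or $a<G(\nu)$ for all $\nu\in F$.

Following Kagrecha et al. (2019), we project samples onto an interval, writing $x^{(r)}=\min(\max(-r,x),r)$. For an integer $r\ge1$, we then round to $q_r(x)=\lfloor rx^{(r)}\rfloor/r$. This map takes $2r^2+1$ values. Let $q_rP$ be the law of $q_r(X)$ for $X\sim P$.

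Given finitely many targets, consider the following game of $N$ rounds. In round $t$, the learner picks an arm $k_t$, and an adversary replies with a law $R_t$ on the range of $q_r$. A target $(F,a)$ *survives* if some $\nu\in F$ satisfies
$$\sum_{t=1}^N\mathrm{KL}(R_t,q_r\nu_{k_t})\le(N-K+1)a+\frac1r.\tag{2}$$
The learner wins unless two targets with different optimal arms survive. Our algorithm plays a winning strategy against the data.

> **Algorithm 1**
>
> 1. Set $n=\lfloor T/N\rfloor$.
> 2. For $t=1,\dots,N$, pull $n$ times the arm $k_t$ prescribed by the strategy. Take the empirical law of these $n$ rounded samples as the reply $R_t$.
> 3. Output the optimal arm shared by the surviving targets, or arm 1 if none survives.

**Lemma 1.** *Suppose that no tree of depth $N$ refutes $G$. For every finite list of targets, the learner has a winning strategy for some $r$. With this strategy, for every listed target $(F,a)$, every $\nu\in F$ and every $T\ge N$,*
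$$p_e(\nu,T)\le(n+1)^{N(2r^2+1)}\exp\Big(-n(N-K+1)a-\frac nr\Big).$$

The full algorithm lets the list of targets and the depth grow slowly with $T$.

### 3.2 Performance evaluation

We can now state the main result.

**Theorem 2.** *Let $\mathcal M$ satisfy M1.*

*(i) A tame function $G$ is achievable if and only if no tree refutes it. In that case, given any $g(T)=o(T)$, the algorithm can be chosen so that every $\nu\in\mathcal M$ also satisfies $p_e(\nu,T)\le e^{-g(T)}$ for all large $T$.*

*(ii) If M2 also holds, the exponent of every algorithm is tame. Consequently, an arbitrary function $E$ is achievable if and only if $E\le G$ for some tame $G$ that no tree refutes.*

Lemma 1 and Theorem 2 are proved in Appendix B. We draw three conclusions.

First, a refuting tree needs only finitely many witnesses. A tame guarantee is therefore achievable on $\mathcal M$ as soon as it is achievable on each finite submodel, even if each submodel uses a different algorithm.

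Second, no tree refutes $G=0$, because at most one instance has zero cost at a leaf containing every arm. Every subexponential rate is thus available in every model, with finite means as the only moment assumption.

Third, bound (1) is the exact limit at any single instance, for every $K$.

**Corollary 1.** *Under M1, for each $\nu\in\mathcal M$ some consistent algorithm has $E_\pi(\nu)=c^*(\nu)$.*

That algorithm is tailored to $\nu$. The next theorem says when one algorithm decays exponentially on all instances.

**Theorem 3.** *Under M1 and M2, the following are equivalent.*

*(a) Some algorithm has $E_\pi(\nu)>0$ for every $\nu\in\mathcal M$.*

*(b) $\mathcal M$ is a countable union of compact sets, on each of which $\inf c^*>0$.*

*(c) There is an estimator $\hat H_n$, based on $n$ samples of each arm, that under each $\nu\in\mathcal M$ converges in probability to a finite constant $H(\nu)\ge1/c^*(\nu)$.*

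*(d) Every nonempty compact $S\subseteq\mathcal M$ has a nonempty relatively open subset on which $\inf c^*>0$.*

*If (d) fails for $S$, then every consistent algorithm has exponent zero on a residual subset of $S$. The implications (d)⇔(b)⇒(a) require only M1.*

The proof is in Appendix C. Condition (c) asks for no rate of convergence. It describes the reach of data-driven tuning: any consistent overestimate of the hardness can be turned into exponentially reliable identification, and exponential decay is impossible without one.

The criterion often simplifies. Suppose $\mathcal M$ is a countable union of compact sets on each of which $D(\lambda,\cdot)$ is continuous for every $\lambda\in\mathcal M$. Countable models are an example. On the pieces obtained by splitting these sets according to M1, $c^*$ is upper semicontinuous, so the sets $\{c^*\ge1/l\}$ are compact. Then (a) holds exactly when $c^*>0$ everywhere.

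Finally, the proofs use the objective only through the labelling $i^*$. Theorems 1–3 therefore hold for any question with finitely many answers and one correct answer per instance. This includes ordinary hypothesis testing, where $K=1$.

### 3.3 The non-oblivious setting

Prior information usually takes the form of moment or tail bounds. Let $\mathcal F$ be any family of lower semicontinuous functions $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$, and let $B_f\ge0$ be given. Let $\mathcal P$ consist of the laws on $[0,\infty)$ with finite mean that satisfy $\mathbb Ef(X)\le B_f$ for all $f\in\mathcal F$.

**Corollary 2.** *Exponential decay on every instance of $\mathcal O\cap\mathcal P^K$ is possible if and only if $\mathcal P$ is uniformly integrable.*

By the de la Vallée Poussin criterion, this means that the given bounds must imply a single bound $\mathbb E\varphi(X)\le B$ with $\varphi(x)/x\to\infty$. For information of this kind, a known superlinear moment bound is both sufficient and necessary.

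### 3.4 The oblivious setting

Theorem 2 also lets us convert specialized algorithms into oblivious ones by transforming trees. Fix $\mu$, and let $\mathcal O_\mu$ be the set of instances whose arms have densities as in M2. A law with mean $m$ is *1-sub-Gaussian* if $\mathbb Ee^{\theta(X-m)}\le e^{\theta^2/2}$ for all $\theta$.

**Corollary 3.** *(i) Let $\pi$ be consistent on the instances of $\mathcal O_\mu$ with bounded supports. Then some algorithm is consistent on all of $\mathcal O_\mu$ and has exponent at least $E_\pi$ throughout $\mathcal O_\mu$.*

*(ii) Let the objective be the mean. Let $\pi$ be consistent on unit-variance Gaussian instances, with exponent $e(m)$ at the mean vector $m$. Then some algorithm is consistent on all of $\mathcal O$ and has exponent at least $e(m)$ on every instance with 1-sub-Gaussian arms and mean vector $m$.*

By (i), the entire loss in exponent caused by obliviousness is already incurred by allowing bounded arms of unknown range. Requiring consistency on heavy-tailed arms adds nothing to it. By (ii), every exponent guarantee for unit-variance Gaussian means can be met obliviously. Corollaries 1–3 are proved in Appendix D.

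## 4 A Counterexample

One might expect that $c^*>0$ on every instance always suffices for exponential decay. We show that it does not, even when the arms vary independently over a compact class.

For a binary word $w$ of length $n\ge1$, let $z_w$ be the integer with binary expansion $1w$. Let $U_w$ be uniform on $I_w=[z_w,z_w+1)$. These intervals are disjoint, and $I_w\subseteq[2^n,2^{n+1})$. Let $W$ be the law of the absolute value of a standard Gaussian.

For $x\in\{0,1\}^{\mathbb N}$, write $x|n$ for its prefix of length $n$, and set
$$P_x=\frac12W+\frac32\sum_{n\ge1}4^{-n}U_{x|n}.$$
For a word $w$ of length $n$, let $x_w=w1000\cdots$ and
$$V_w=(1-2^{-n/2})P_{x_w}+2^{-n/2}U_w.$$
Let $\mathcal P_0$ consist of all the laws $P_x$ and $V_w$. Each has a bounded density that is positive on $(0,\infty)$, and finite moments of every order below two. Each therefore meets the assumptions of Kagrecha et al. (2019).

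**Theorem 4.** *For every $K\ge2$ and every mean–CVaR objective, the model $\mathcal O\cap\mathcal P_0^K$ satisfies M1 and M2 and has $c^*(\nu)>0$ at every instance. Each of its countable submodels admits exponential decay on all instances. The model itself does not.*

The proof is in Appendix E. The instances are all of finite hardness, but within a Cantor set of instances, arbitrarily hard ones lie near every point. No amount of data then yields a stable bound on the hardness. Since all countable submodels behave well, no argument confined to a fixed countable family of instances can establish this impossibility.

## 5 Concluding Remarks

We have determined how prior information limits the error exponents of fixed budget identification. Finite trees and tameness account for all the limits, and exponential decay is possible precisely when an upper bound on the hardness is learnable.

The results are information theoretic. The exact characterization involves trees of every depth, and our algorithms come with neither computational guarantees nor explicit thresholds on $T$. Finding efficient strategies for specific heavy-tailed models is a natural next step. It would also be useful to describe the achievable exponents that are not tame when M2 fails.

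## A Change of Measure along a Tree (Proof of Theorem 1)

Let $n=\lceil T/(N-K+1)\rceil$. We run $\pi$ on its random seed $\omega$ and on blocks $Z_1,\dots,Z_N\in\mathbb R^n$, keeping a queue for each arm. When $\pi$ pulls an arm whose queue is empty, the next unused block is assigned to that arm and placed in its queue. Each pull consumes the first entry of the queue.

If arm $k$ is pulled $T_k$ times, the number of blocks used is
$$\sum_k\lceil T_k/n\rceil<T/n+K\le N+1,$$
so $N$ blocks suffice. Assign any remaining blocks to arm 1. The arm $k_t$ receiving block $t$ is a function of $\omega,Z_1,\dots,Z_{t-1}$.

Let $A_{u,i}$ be the set of $(\omega,Z_1,\dots,Z_N)$ for which the assignments spell the leaf $u$ and the output is $i$. For a fixed leaf $u=k_1\cdots k_N$, define
$$\mathbb Q_u=\mathrm{Law}(\omega)\otimes\bigotimes_tQ_{k_1\cdots k_t}^{\otimes n},\qquad \mathbb P_{u,\nu}=\mathrm{Law}(\omega)\otimes\bigotimes_t\nu_{k_t}^{\otimes n}.$$

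Draw the blocks sequentially, with $Z_t\sim Q_{k_1\cdots k_t}^{\otimes n}$ given the past. Since each assignment is determined by the earlier blocks, $A_{u,i}$ has probability $\mathbb Q_u(A_{u,i})$. These finitely many probabilities sum to one. Hence there are a pair $(u,i)$ and a constant $\kappa>0$ with $\mathbb Q_u(A_{u,i})\ge\kappa$ for infinitely many $T$. We restrict to these $T$.

One of the instances attached to $u$, say $\nu$, has $i^*(\nu)\ne i$. Drawing $Z_t\sim\nu_{k_t}^{\otimes n}$ sequentially reproduces the behaviour of $\pi$ on $\nu$. Thus
$$p_e(\nu,T)\ge\mathbb P_{u,\nu}(A_{u,i}).$$

If $C_u(\nu)=\infty$, there is nothing to prove. If $C_u(\nu)=0$, the two product measures coincide, so $p_e(\nu,T)\ge\kappa$ and $E_\pi(\nu)=0$.

Otherwise, under $\mathbb Q_u$, the variable $L=\log(d\mathbb Q_u/d\mathbb P_{u,\nu})$ is a sum of $n$ i.i.d. integrable terms with mean $J=(N-K+1)C_u(\nu)$. For $\eta>0$, the law of large numbers gives $\mathbb Q_u(L\le n(J+\eta))\to1$. For large $T$ in our sequence,
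$$p_e(\nu,T)\ge e^{-n(J+\eta)}\,\mathbb Q_u\big(A_{u,i}\cap\{L\le n(J+\eta)\}\big)\ge\frac\kappa2e^{-n(J+\eta)}.$$
Since $n/T\to1/(N-K+1)$ and $\eta$ is arbitrary, $E_\pi(\nu)\le C_u(\nu)$. ∎

## B Achievable Exponents (Proof of Lemma 1 and Theorem 2)

### B.1 The oblivious model satisfies M1

The objective is $\beta^{-1}$-Lipschitz in the Wasserstein distance $W_1$. Let $\mathrm{obj}_b(P)$ be the objective of $X^{(b)}$. Then $\mathrm{obj}_b$ is weakly continuous, and it converges pointwise to $\mathrm{obj}$ as $b\to\infty$. Therefore $\mathcal O_i$ is the union over integers $l\ge1$ of the sets defined by
$$\mathbb E_{\nu_k}|X|\le l\ \text{ for all }k,\qquad \mathrm{obj}_b(\nu_k)-\mathrm{obj}_b(\nu_i)\ge1/l\ \text{ for all }k\ne i,\ b\ge l.$$
Each of these sets is closed and tight, hence compact.

### B.2 Proof of Lemma 1

For each $r$, backward induction gives one of the two players a winning strategy. Suppose that the adversary wins for every $r$.

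Its strategy is a tree $(Q^r_v)$. At each leaf, there are two targets with different optimal arms, and an instance in each that satisfies (2). There are finitely many leaves and targets, and the targets are compact. We may therefore pass to a subsequence of $r$ along which the targets at each leaf are fixed and all these instances converge within their targets.

If $P^r\to P$ weakly, then $q_rP^r\to P$ weakly. This follows from tightness and the bound $|q_r(x)-x|\le1/r$ on $[-r,r]$.

Fix a word $v$ and a leaf extending it. By (2), the laws $Q_v^r$ have uniformly bounded divergence from a weakly convergent sequence. The inequality
$$Q(A)\log\frac1{P(A)}\le\mathrm{KL}(Q,P)+\log2$$
then shows that they are tight. Along a further subsequence, $Q_v^r\to Q_v$ for every $v$.

Now pass to the limit in (2), using joint lower semicontinuity. In the tree $(Q_v)$, each limiting instance $\nu$ at a leaf $u$ satisfies $C_u(\nu)\le a$, where $(F,a)$ is its target. Either $a=0$ or $a<G(\nu)$, so $\nu$ is a witness. This tree refutes $G$, a contradiction. Hence the learner wins for some $r$.

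For the error bound, we use two facts about $n$ i.i.d. samples from a law $P$ on an alphabet of size $M$ (Cover and Thomas, 2006, Section 11.1). There are at most $(n+1)^M$ empirical laws, and each such law $R$ has probability at most $e^{-n\mathrm{KL}(R,P)}$.

Thus Algorithm 1 has at most $(n+1)^{N(2r^2+1)}$ possible histories, and in particular is measurable. Under $\nu$, each history has probability at most $\exp(-n\sum_t\mathrm{KL}(R_t,q_r\nu_{k_t}))$. If $\nu\in F$ and the algorithm errs, then $(F,a)$ did not survive, so (2) fails for $\nu$. Summing over these histories gives the bound. ∎

### B.3 Proof of Theorem 2(i)

Necessity is Theorem 1. For sufficiency, we may assume $g(T)\ge\sqrt T$.

For each $i$ and each rational $a>0$, write $\mathcal M_i\cap\{G>a\}$ as a countable union of compact sets, and pair each with $a$. Also write $\mathcal M_i$ as a countable union of compact sets, and pair each with $0$. List all these targets as $(F_j,a_j)_{j\ge1}$.

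Let $\pi_m$ be the algorithm of Lemma 1 for the first $m$ targets, with $N=Km$. Then
$$n(N-K+1)a_j\ge(1-1/m)a_jT-Na_j.$$
For fixed $m$, the term $n/r$ is linear in $T$. It eventually exceeds the sum of $Na_j$, $g(T)$ and the logarithm of the prefactor. We can therefore choose $T_1<T_2<\cdots$ such that $\pi_m$ satisfies
$$p_e(\nu,T)\le\exp\big(-(1-1/m)a_jT-g(T)\big)\qquad(T\ge T_m,\ j\le m,\ \nu\in F_j).$$

Use $\pi_m$ when $T_m\le T<T_{m+1}$. Every instance lies in some $F_j$, so its error is eventually at most $e^{-g(T)}$. Moreover, $E_\pi(\nu)\ge a$ for every positive rational $a<G(\nu)$. ∎

### B.4 Proof of Theorem 2(ii)

**Lemma 2.** *Let $C$ be a compact set of instances. Then $C\cap\mathcal O_\mu$ is a countable union of compact sets with the following property. On each of them, $\nu\mapsto\mathbb P_\nu(A)$ is continuous for every event $A$ determined by a random seed and a fixed finite number of samples of each arm.*

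*Proof.* For an integer $m\ge1$, let $s=1+1/m$, with conjugate exponent $s'=m+1$. Let $\mathcal D_m$ be the set of laws with a density of $L^s(\mu)$ norm at most $m$.

By duality, $P\in\mathcal D_m$ if and only if $|\int\phi\,dP|\le m\|\phi\|_{s'}$ for all continuous $\phi$ of compact support. So $\mathcal D_m$ is closed. A density $f\in L^{s_0}(\mu)$ satisfies $\int f^s\le1+\int f^{s_0}$ for $1<s\le s_0$. Hence the compact sets $C\cap\mathcal D_m^K$ have union $C\cap\mathcal O_\mu$.

On one such set, consider the joint laws of $n$ samples of each arm. They are tight, depend weakly continuously on $\nu$, and have densities of $L^s(\mu^{\otimes nK})$ norm at most $m^{nK}$.

Let $h\in[0,1]$ be the conditional probability of $A$ given these samples. Given $\varepsilon>0$, choose a bounded cube $\Lambda$ with probability at least $1-\varepsilon$ under all these laws. Choose a continuous $\phi$ of compact support with $\|h1_\Lambda-\phi\|_{s'}\le\varepsilon m^{-nK}$. Hölder's inequality gives $|\mathbb E_\nu h-\mathbb E_\nu\phi|\le2\varepsilon$ throughout the set. Thus $\mathbb P_\nu(A)$ is a uniform limit of continuous functions. ∎

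By M1, M2 and Lemma 2, $\mathcal M$ is a countable union of compact sets $F$ on which $i^*$ is constant and every $p_e(\cdot,T)$ is continuous. For each of them,
$$F\cap\{E_\pi>a\}=\bigcup_{l\ge1}\big\{\nu\in F:p_e(\nu,T)\le e^{-(a+1/l)T}\text{ for all }T\ge l\big\}$$
is σ-compact. So $E_\pi$ is tame.

If a consistent $\pi$ achieves $E$, take $G=E_\pi$, which no tree refutes by Theorem 1. The converse is part (i). ∎

## C Exponential Decay (Proof of Theorem 3)

**(a)⇒(b).** The algorithm is consistent, so $E_\pi\le c^*$ by (1). By Theorem 2(ii), the sets $\{E_\pi>1/l\}$ are σ-compact, and they cover $\mathcal M$.

**(b)⇒(a).** Using M1, write $\mathcal M=\bigcup_jF_j$, where $F_j$ is compact, has a single optimal arm $i_j$, and satisfies $c^*\ge\varepsilon_j>0$. For $\rho>0$, let $B_j(\rho)$ be the set of all tuples $\lambda$ of laws with $D(\lambda,\nu)\le\rho$ for some $\nu\in F_j$.

This set is closed, by compactness of $F_j$ and lower semicontinuity. It lies within distance $\sqrt{\rho/2}$ of $F_j$. If $\rho<\varepsilon_j$, it contains no instance of $\mathcal M$ whose optimal arm differs from $i_j$.

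Choose $\rho_j\in(0,\varepsilon_j)$ inductively. The compact set $F_j$ is disjoint from the closed set $\bigcup_{l<j,\ i_l\ne i_j}B_l(\rho_l)$, so it is at positive distance from that set. For small enough $\rho_j$, the set $B_j(\rho_j)$ is disjoint from it too. We obtain
$$B_j(\rho_j)\cap B_l(\rho_l)=\emptyset\quad\text{whenever }i_j\ne i_l.\tag{3}$$

The function $G(\nu)=\sup\{\rho_j/K:\nu\in F_j\}$ is positive and tame. Suppose a tree of depth $N$ refutes it. Take the leaf $u$ that cycles through the arms. Each arm appears in $u$ at least $\lfloor N/K\rfloor\ge(N-K+1)/K$ times.

Let $\lambda_k$ be the average of the laws assigned to arm $k$ along $u$. Convexity of KL gives $D(\lambda,\nu)\le KC_u(\nu)$ for every $\nu$. Since $G>0$, every witness has $C_u(\nu)<G(\nu)$. Hence $\lambda\in B_j(\rho_j)$ for some $j$ with $\nu\in F_j$. Two witnesses with different optimal arms contradict (3). So no tree refutes $G$, and Theorem 2(i) gives (a).

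**(b)⇒(c).** Take $F_j$ and $\varepsilon_j$ as above, and let $\hat\nu_n$ be the tuple of empirical laws. Let $J_n$ be the least $j$ with $d(\hat\nu_n,F_j)\le n^{-1/4}$, or $1$ if there is none.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $d(\hat\nu_n,\nu)\le n^{-1/4}$ with probability tending to one. The sets $F_j$ are closed. So with probability tending to one, $J_n$ is the least $j$ with $\nu\in F_j$. Take $\hat H_n=1/\varepsilon_{J_n}$.

**(c)⇒(b).** For each compact set $F$ in the decomposition of Appendix B.4, consider
$$\{\nu\in F:\mathbb P_\nu(\hat H_n\le l)\ge1/2\text{ for all }n\ge l\},\qquad l\ge1.$$
These sets are compact by Lemma 2, and they cover $F$. On the $l$-th set, $H\le l$, so $c^*\ge1/l$.

**(b)⇒(d).** By Baire's theorem, one of the sets in (b) contains a nonempty relatively open subset of $S$.

**(d)⇒(b).** Call a set *good* if it is covered by countably many compact subsets of $\mathcal M$, each with $\inf c^*>0$. By M1, it suffices to show that every compact $F\subseteq\mathcal M$ is good.

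Let $U$ be the union of all good relatively open subsets of $F$. Countably many of them have the same union, so $U$ is good. Suppose that $S=F\setminus U$ is nonempty. By (d), some open set $O$ meets $S$ and satisfies $\inf_{O\cap S}c^*>0$. The set $O\cap S$ is σ-compact, hence good. Then $O\cap F\subseteq U\cup(O\cap S)$ is good, so it is contained in $U$. This contradicts $O\cap S\ne\emptyset$.

**The residual set.** Let $\pi$ be consistent. By tameness and (1), $S\cap\{E_\pi>0\}$ is a countable union of compact sets with $\inf c^*>0$. If (d) fails for $S$, each of them is nowhere dense in $S$. ∎

## D Consequences (Proof of Corollaries 1–3)

### D.1 Proof of Corollary 1

Let $G$ equal $c^*(\nu)$ at $\nu$ and zero elsewhere. This function is tame. Suppose a tree refutes it.

Let $\lambda=(Q_1,Q_{12},\dots,Q_{12\cdots K})$, and let $k$ maximize $\mathrm{KL}(\lambda_k,\nu_k)$. Consider the leaf $u=12\cdots K\,k\cdots k$. Only $\lambda$ can have zero cost there, and only $\nu$ can have cost below $G$. So the two witnesses are $\lambda$, with zero cost, and $\nu$, with $C_u(\nu)<c^*(\nu)$.

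Zero cost means that all $N-K+1$ occurrences of arm $k$ carry the law $\lambda_k$. Thus $C_u(\nu)\ge D(\lambda,\nu)\ge c^*(\nu)$, a contradiction. Theorem 2(i) and (1) complete the proof. ∎

### D.2 Proof of Corollary 2

The constraints are weakly closed, so M1 holds.

Suppose $\mathcal P$ is uniformly integrable. Weak convergence in $\mathcal P$ then implies $W_1$ convergence, so the objective is continuous on $\mathcal P$. Each instance therefore has a ball of some radius $2\varepsilon$ in the model on which $i^*$ is constant. On the concentric ball of radius $\varepsilon$, we have $c^*\ge2\varepsilon^2$. Condition (d) of Theorem 3 holds, and it implies (a).

Suppose $\mathcal P$ is not uniformly integrable. Then there is $\gamma\in(0,\beta]$ such that for every $n\ge1$, some member satisfies $\mathbb E[X1\{X>4^n\}]\ge\gamma$. Moving mass to $0$ preserves the constraints. We thus obtain $P_n\in\mathcal P$ with mean $\gamma$, concentrated on $\{0\}\cup(4^n,\infty)$. Define
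$$\bar P=\sum_{l\ge1}2^{-l}P_l,\qquad P=\tfrac12\delta_0+\tfrac12\bar P,\qquad P_n'=\tfrac12P_n+\tfrac12\bar P.$$
Both $P$ and $P_n'$ lie in $\mathcal P$, with means $\gamma/2$ and $\gamma$ respectively. We have $P_n'\le P$ on $[0,4^n]$, and $P_n'\le(1+2^n)P$ on $(4^n,\infty)$. By Markov's inequality,
$$\mathrm{KL}(P_n',P)\le\gamma4^{-n}\log(1+2^n)\to0.$$

Let $R_k=\theta_kP_1+(1-\theta_k)\delta_0$, with $1/2<\theta_2<\dots<\theta_K<1$. All these laws give mass at most $\beta$ to $(0,\infty)$. Their objectives therefore equal $\xi_1+\xi_2/\beta$ times their means.

So $(P,R_2,\dots,R_K)$ has optimal arm 1, while $(P_n',R_2,\dots,R_K)$ has optimal arm 2. Hence $c^*=0$ at the former instance, and (1) rules out exponential decay on the whole model. ∎

### D.3 Proof of Corollary 3

**(i)** The model $\mathcal O_\mu$ satisfies M1 by Appendix B.1 and Lemma 2, and it satisfies M2. So $E_\pi$ is tame on it. By Theorem 2(i), it suffices to show that no tree refutes $E_\pi$.

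Suppose one does, and fix two witnesses with different optimal arms at each leaf. Condition every law of the tree on $[-b,b]$. Do the same to every arm of each witness of zero cost, and leave the other witnesses unchanged.

The modified witnesses still have zero cost, and they now have bounded supports. Conditioned laws converge in $W_1$ as $b\to\infty$, so these witnesses keep their optimal arms for large $b$. The other witnesses had finite costs. Their new costs converge to the old ones by dominated convergence, so they remain below $E_\pi$ for large $b$.

Theorem 1, applied to $\pi$ and the new tree, now contradicts either the definition of $E_\pi$ or consistency on bounded instances.

**(ii)** The Gaussian model satisfies M1 and M2, so each set $\{m:e(m)>a\}$ is σ-compact. On $\mathcal O$, let $G(\nu)=e(m)$ if $\nu$ has 1-sub-Gaussian arms and mean vector $m$, and let $G(\nu)=0$ otherwise.

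The 1-sub-Gaussian tuples with mean vector in a given compact set form a compact set. Indeed, they are tight and uniformly integrable, and the defining inequalities pass to weak limits. So $G$ is tame.

Suppose a tree refutes $G$. If $P$ is 1-sub-Gaussian and $\mathrm{KL}(Q,P)<\infty$, the variational formula for KL shows that $Q$ has a finite mean, and that
$$\mathrm{KL}(Q,P)\ge\sup_\theta\{\theta(m_Q-m_P)-\theta^2/2\}=\tfrac12(m_Q-m_P)^2,\tag{4}$$
where $m_Q$ and $m_P$ are the means. Every law in the tree either equals an arm of a witness or has finite divergence from a 1-sub-Gaussian law. So all of them have finite means.

Replace each law of the tree, and each arm of each witness, by the unit-variance Gaussian with the same mean. Optimal arms are unchanged, and zero costs remain zero. By (4), the other costs do not increase. The new tree refutes $e$ in the Gaussian model, contradicting Theorem 1. Theorem 2(i) now shows that $G$ is achievable on $\mathcal O$. ∎

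## E The Counterexample (Proof of Theorem 4)

**The conditions.** The map $x\mapsto P_x$ is continuous in total variation. For $w$ of length $n$, the law $V_w$ is within $2^{-n/2}$ of $P_{x_w}$ in total variation, and there are finitely many such words. So $\mathcal P_0$ is compact, and M1 holds. Condition M2 holds with Lebesgue measure.

**Positivity of $c^*$.** Call $x$ the *branch* of $P_x$, and $x_w$ the branch of $V_w$. The map $w\mapsto x_w$ is injective, so at most two laws share a branch.

Let $P$ and $P'$ have different branches $x$ and $x'$. For some $c>0$ and all large $n$,
$$P'(I_{x'|n})\ge c4^{-n},\qquad P(I_{x'|n})\le e^{-4^n/2}.$$
The terms $P'(I_{x'|n})\log\big(P'(I_{x'|n})/P(I_{x'|n})\big)$ therefore have lower limit at least $c/2$. Applying data processing to the partition into unit intervals gives $\mathrm{KL}(P',P)=\infty$.

It follows that $\delta(P)=\inf\{\mathrm{KL}(P',P):P'\in\mathcal P_0\setminus\{P\}\}$ is positive for every $P\in\mathcal P_0$. Thus $c^*(\nu)\ge\min_k\delta(\nu_k)>0$.

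Passing to a submodel can only increase $c^*$. Every countable submodel therefore satisfies condition (b) of Theorem 3, with singletons as the compact sets.

**Failure of exponential decay.** For a nonnegative loss, $\mathbb EX\le\mathrm{obj}\le\mathbb EX/\beta$. Each $P_x$ has mean below $4$. For $w$ of length $n$, we get
$$\mathrm{obj}(P_x)<4/\beta,\qquad \mathrm{obj}(V_w)\ge2^{n/2}.$$
Convexity of KL also gives
$$\mathrm{KL}(V_w,P_{x_w})\le2^{-n/2}\,\mathrm{KL}(U_w,P_{x_w})\le2^{-n/2}\,n\log4.$$

Choose $R_2,\dots,R_K$ among the laws $V_w$, with $4/\beta<\mathrm{obj}(R_2)<\dots<\mathrm{obj}(R_K)$. The set
$$S=\{(P_x,R_2,\dots,R_K):x\in\{0,1\}^{\mathbb N}\}$$
is compact, and arm 1 is optimal throughout it. For all sufficiently long $w$, the instance $(V_w,R_2,\dots,R_K)$ has optimal arm 2. For such $w$ of length $n$,
$$c^*(P_{x_w},R_2,\dots,R_K)\le2^{-n/2}\,n\log4.$$

Every nonempty relatively open subset of $S$ contains all the instances whose $x$ extends some fixed word. It therefore contains instances with $x=x_w$ for arbitrarily long $w$, and the infimum of $c^*$ over it is zero. Condition (d) of Theorem 3 fails, and so does (a). ∎
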